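# Compact Codes for Symmetric Norms: Near Neighbor Search with Code Length Determined by Cotype

Claude

*Autonomous unpublished manuscript*

## Abstract

Large similarity search systems keep a short code for every item in memory and consult only a few full vectors per query. Min et al. proved that $O(\log(n/\delta)/(\epsilon^2\Delta))$ bits per point and $O(n^l)$ full vectors suffice for $(1+\epsilon)$-approximate search, provided the data are Euclidean, normalized and $\Delta$-weakly separable. We extend this guarantee to all datasets and to every symmetric norm of finite cotype. If the norm is $p$-concave, with $p\ge2$, then $\tilde O(\epsilon^{-p})\log(nd/\delta)+O(\log\log(4/\Delta))$ bits per point suffice. For schemes that verify a single shortlist, we prove a lower bound with the matching exponent. The optimal code length of such schemes is therefore $\epsilon^{-p_\star-o(1)}\log n$, where $p_\star$ is the cotype index of the norm. When $p_\star=\infty$, they cannot have codes of logarithmic length.

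## 1. Introduction

Image collections are routinely too large for their feature vectors to fit in main memory. A retrieval system therefore scans short codes first, and then fetches a small number of vectors to decide among the remaining candidates. The main design question is how long the codes must be.

Min, Yang, Wright, Wu, Hua and Ma [17] gave an answer for their Compact Projection scheme. Suppose the data lie on the Euclidean sphere and every cap of angle $\Delta$ holds $O(n^l)$ points. Then $O(\log(n/\delta)/((1-1/c)^2\Delta))$ random sign bits per point and $O(n^l)$ fetched vectors give a $c$-approximate neighbor with probability $1-\delta$. Indyk and Wagner [14] later gave Euclidean sketches with logarithmically many bits per point that fetch no vectors at all.

Features are also compared in many other norms, such as $\ell^p$ norms, Orlicz norms built from robust losses, and weighted sums of the sorted coordinates. All of these are *symmetric*: they ignore the order and the signs of the coordinates. Known methods for general symmetric norms either lose a growing approximation factor [2] or use sketches whose length can be polynomial in the dimension [6, 10].

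We show that codes of logarithmic length exist for every symmetric norm of finite cotype, and we find the exponent of $1/\epsilon$ in their length. Each point is encoded relative to a nearby landmark. The main work is a code for this residual, from which a query can estimate all the partial sums of the sorted difference vector at once. Separability enters only through an additive $\log\log$ term.

## 2. Problem Statement and Algorithm

Throughout, $\|\cdot\|$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes. It is normalized so that coordinate vectors have norm 1. The data $X=(x_1,\dots,x_n)$, with $n\ge 2$, lie in $\mathbb R^d$ and are scaled to lie in the unit ball. We take $0<\epsilon\le1$ and $0<\delta<1$, and $\log$ has base 2.

**Problem 1 (near neighbor search from codes).** *Build an index of $k$ bits per point with the following property. For each fixed $q\in\mathbb R^d$, a procedure that sees the index and reads a few data vectors returns, with probability at least $1-\delta$, a vector $x_i$ it has read such that $\|q-x_i\|\le(1+\epsilon)\min_j\|q-x_j\|$.*

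As with the projection matrix in [17], shared randomness that is independent of the data is not charged to the index.

Fix $0<l<1$. A *single-shortlist scheme* first reads $o(n)$ vectors that do not depend on the query, and then one list of $O(n^l)$ vectors that may depend on it. Compact Projection is such a scheme, with an empty first batch.

Our index is assembled from the following primitive.

**Definition 1 (Residual code).** *A $(\gamma,\delta)$-residual code is a randomized encoding of the unit ball of $\mathbb R^d$, together with a decoder sharing its randomness. Given the code of $u$ and any $v\in\mathbb R^d$, the decoder outputs a number $\hat N(v)$. For every fixed pair $u,v$, with probability at least $1-\delta$,*
$$\big|\hat N(v)-\|u-v\|\big|\le\gamma(1+\|v\|).$$

Choose integers $T\ge n^l$ and $h\ge1$ with $T^h\le n$, so that $h\le1/l$. Put $\gamma=\epsilon/(400\cdot3^h)$. Let $R_t(y)$ be the distance from $y$ to its $T^t$-th nearest data point, counting multiplicity. This is 1-Lipschitz in $y$ and nondecreasing in $t$.

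Let $O_t(i)$ consist of the indices of the $T^t$ data points nearest to $x_i$. At level 0 we set $O_0(i)=\{i\}$, and every point is its own landmark: $z_0(i)=i$.

**Algorithm 1: Index Generation**

For each level $t=1,\dots,h$:

1. Visit the indices $i$ in increasing order of $R_t(x_i)$. If $O_t(i)$ meets $O_t(j)$ for a landmark $j$ already chosen at this level, set $z_t(i)=j$. Otherwise make $i$ a landmark and set $z_t(i)=i$.
2. Let $\rho_t(i)$ be the power of two in $[2R_t(x_i),4R_t(x_i))$, or 0 if $R_t(x_i)=0$.
3. Store $z_t(i)$ and $\rho_t(i)$. If $\rho_t(i)>0$, also store a $(\gamma,\delta/(nh))$-residual code of $(x_i-x_{z_t(i)})/\rho_t(i)$.

**Algorithm 2: Query Procedure**

Start with $C=\{1,\dots,n\}$ and $t=h$.

1. Read the landmark vectors $x_{z_t(i)}$ for $i\in C$. If $t=0$, return the one closest to $q$.
2. For $i\in C$, write $z=x_{z_t(i)}$ and $\rho=\rho_t(i)$. Use the stored code to compute
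$$F_i=\rho\,\hat N\big((q-z)/\rho\big),\qquad E_i=\gamma(\rho+\|q-z\|).$$
If $\rho=0$, take $F_i=\|q-z\|$.
3. Keep in $C$ only those $i$ with $F_i-E_i\le\min_{j\in C}(F_j+E_j)$.
4. If $C$ has at most $T$ distinct landmarks at some level $t'<t$, set $t=t'$ and go to step 1. Otherwise read and return any member of $C$.

## 3. Correctness and Complexity

Algorithm 1 chooses few landmarks, and each is close to the points assigned to it.

**Lemma 1.** *Level $t$ has at most $n/T^t$ landmarks. Moreover, $\|x_i-x_{z_t(i)}\|\le2R_t(x_i)$, and every point indexed by $O_t(z_t(i))$ is within $3R_t(x_i)$ of $x_i$.*

*Proof.* The sets $O_t(j)$ of distinct landmarks are disjoint and have size $T^t$. For $j=z_t(i)$, the sets $O_t(i)$ and $O_t(j)$ intersect, and $R_t(x_j)\le R_t(x_i)$. Both distance bounds follow from the triangle inequality. □

The cost of a residual code depends on a classical property of the norm.

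**Definition 2 (Concavity).** *The norm is $p$-concave with constant $M$ if every finite family of vectors satisfies*
$$\Big(\sum_a\|v_a\|^p\Big)^{1/p}\le M\,\Big\|\Big(\sum_a|v_a|^p\Big)^{1/p}\Big\|,$$
*where the operations on the right are coordinatewise. Let $p_\star\in[2,\infty]$ be the infimum of the finite $p\ge2$ for which some $M$ works.*

A norm has *cotype $p$* if $(\sum_a\|v_a\|^p)^{1/p}$ is at most a constant times $\mathbb E\|\sum_a\pm v_a\|$, with independent random signs. The number $p_\star$ equals the infimum of the cotypes of the norm [16, Section 1.f], so we call it the *cotype index*.

**Lemma 2.** *Let $p\ge2$ and $\gamma\le1/2$. A symmetric norm that is $p$-concave with constant $M$ has a $(\gamma,\delta)$-residual code of length*
$$O_p\big((M/\gamma)^p\log^{p+3}(2M/\gamma)\,\log(2d/\delta)\big).$$
*For the Euclidean norm, $O(\gamma^{-2}\log(2/\delta))$ bits suffice.*

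Let $\Delta$ be the least nonzero value of $R_t(x_i)$ over all $i$ and $1\le t\le h$, with $\Delta=1$ if there is none. This number is positive for every dataset, so the main theorem places no condition on $X$.

**Theorem 1.** *Let the norm be symmetric and $p$-concave with constant $M$, where $p\ge2$. For every dataset, Algorithms 1 and 2 solve Problem 1 with*
$$k=O_{p,l}\!\left(\Big(\frac M\epsilon\Big)^{p}\log^{p+3}\!\Big(\frac{2M}\epsilon\Big)\,\log\frac{nd}\delta+\log\log\frac4\Delta\right).$$
*For the Euclidean norm, $k=O_l(\epsilon^{-2}\log(n/\delta)+\log\log(4/\Delta))$. A query reads at most $n/T^h$ vectors that do not depend on $q$, followed by at most $h$ batches of at most $T$ vectors.*

With $T=\lceil n^l\rceil$ and $h=1$, this is a single-shortlist scheme. Among such schemes, the exponent of $1/\epsilon$ cannot be taken below $p_\star$ for any symmetric norm.

**Theorem 2.** *Fix a symmetric norm, $l$, $\delta$ and $\epsilon\le1/20$. Let $d=n^2$ and $n\to\infty$. If $p_\star<\infty$, every single-shortlist scheme for Problem 1 needs*
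$$k\ge\big((1-\delta)(1-l)-o(1)\big)\,\big\lfloor(20\epsilon)^{-p_\star}\big\rfloor\log n .$$
*If $p_\star=\infty$, it needs $k/\log n\to\infty$. Both statements hold for arbitrary indexes of $nk$ bits, even when all pairwise distances in $X$ are at least $1/2$.*

Lemma 2 and both theorems are proved in the appendix.

**Corollary 1.** *Fix a symmetric norm with $p_\star<\infty$, and fix $\epsilon$, $\delta$ and $l$. Consider datasets with $d\le n^{O(1)}$ and $\Delta\ge2^{-n}$. Problem 1 can be solved with:*

- *Index space: $O(n)$ words of $\log n$ bits.*
- *Vectors read per query: $O(n^l)$.*

*For $d=n^2$, the optimal code length of single-shortlist schemes is $\epsilon^{-p_\star-o(1)}\log n$, where first $n\to\infty$ and then $\epsilon\to0$.*

*Proof.* Take $T=\lceil n^l\rceil$ and the largest admissible $h$. Then $n/T^h<T$, so at most $(h+1)T$ vectors are read. For the last claim, take $h=1$, let $p$ decrease to $p_\star$ in Theorem 1, and compare with Theorem 2. □

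## 4. Comparison with Previous Results

**Compact Projection.** Suppose the data satisfy the hypothesis of [17], and let $T$ exceed its $O(n^l)$ bound on the number of points in a cap. Our $\Delta$ is then at least $2/\pi$ times theirs. Theorem 1 thus replaces their factor $1/\Delta$ by an additive $\log\log(4/\Delta)$, with the same order of vector accesses. It also covers unnormalized data, a question raised in [17], and norms other than the Euclidean one. In exchange, our codes depend on the dataset, and the vectors are read in a constant number of batches.

**Sketches without access to the data.** Indyk and Wagner [14] use $O(\epsilon^{-2}\log(1/\epsilon)\log n)$ bits per Euclidean point with polynomially bounded integer coordinates. They also prove a lower bound by probing individual coordinates with queries, an idea that we adapt in Theorem 2. Herold et al. [12] obtain nearly linear space for $\ell^1$ and $\ell^2$, and roughly quadratic space for general $\ell^p$. White and Zhang [18] treat $\ell^\infty$ with larger approximation factors. These structures read no data vectors, so they work in a more demanding model than ours.

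**Symmetric norms.** Andoni et al. [2] give fast search for every symmetric norm, with approximation $(\log\log n)^{O(1)}$. Linear sketches [6] and the distance oracles built on them [10] achieve $1+\epsilon$. However, already for $\ell^p$ with $p>2$, data-independent distance sketches need $\Omega(d^{1-2/p})$ bits [4]. Bao et al. [3] avoid this barrier for $\ell^p$ with data-dependent sketches, at approximation factors above a fixed constant.

**Inner product estimation.** The closest precursor of Lemma 2 is due to Andoni, Błasiok and Filtser [1]. They estimate the inner product of a unit vector with a dual unit vector from a single message. For $\ell^p$ they obtain the exponent $\max(2,p)$. For a symmetric norm that contains no copy of the $\kappa$-dimensional $\ell^\infty$ with distortion $1/\epsilon$, their bound is $\kappa^{O(\log\log\kappa)}\log^2d$. Lemma 2 estimates the distance, which is nonlinear in the encoded vector. It attains the exponent given by the cotype index and has a single logarithm in $d/\delta$.

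**Borrowed techniques.** Coding residuals relative to coarse centers is standard in vector quantization [15], and our landmarks form a density net in the sense of [8]. The residual code identifies shared samples by short tags, as in [7]. It estimates the increments of a sequence of lower bounds, as in monotone sampling [9]. Its sampling weights come from Pietsch's domination argument.

## 5. Examples

**The $\ell^p$ norms.** For $1\le p<\infty$ these are $\max(2,p)$-concave with $M=1$, and $p_\star=\max(2,p)$. Our two bounds differ by a power of $\log(1/\epsilon)$.

**Orlicz norms.** If $t\mapsto\Phi(t^{1/p})$ is concave, the Luxemburg norm of $\Phi$ is $p$-concave with $M=1$. The Huber loss has this property with $p=2$, whatever its threshold.

**Mixtures.** By Minkowski's inequality, a positive combination of norms that are $p$-concave with constant $M$ has the same property. Thus $\tilde O(\epsilon^{-4})\log(nd/\delta)$ bits of residual code serve any combination of $\ell^1$, Huber and $\ell^4$ distances.

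**Largest coordinates.** The $\ell^\infty$ norm and the sum of the $s$ largest magnitudes, for fixed $s$, have $p_\star=\infty$. Theorem 2 rules out logarithmic single-shortlist codes for them.

## 6. Discussion

For a symmetric norm, the cotype index decides both whether single-shortlist codes of logarithmic length exist and how their length grows with the accuracy.

Two limitations remain. First, we bound memory and vector accesses but make no claim about running time: the general encoder uses weights obtained by a separation argument, and the decoder solves a convex program. Second, Theorem 2 concerns a single shortlist. We do not know whether several adaptive batches permit shorter codes.

## References

[1] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. *ITCS*, 2023.

[2] A. Andoni, H. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. Approximate near neighbors for general symmetric norms. *STOC*, 2017.

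[3] Y. Bao, A. Baweja, N. Menand, E. Waingarten, N. White, T. Zhang. Average-distortion sketching. arXiv:2411.05156.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

[7] M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.

[8] T.-H. H. Chan, M. Dinitz, A. Gupta. Spanners with slack. *ESA*, 2006.

[9] E. Cohen. Estimation for monotone sampling: competitiveness and customization. *PODC*, 2014.

[10] Y. Deng, Z. Song, O. Weinstein, R. Zhang. Fast distance oracles for any symmetric norm. arXiv:2205.14816.

[11] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

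[12] M. Herold, D. Nanongkai, J. Spoerhase, N. Varma, Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. *SoCG*, 2025.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] P. Indyk, T. Wagner. Approximate nearest neighbors in limited space. *COLT*, 2018.

[15] H. Jégou, M. Douze, C. Schmid. Product quantization for nearest neighbor search. *PAMI*, 2011.

[16] J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

[17] K. Min, L. Yang, J. Wright, L. Wu, X.-S. Hua, Y. Ma. Compact projection: simple and efficient near neighbor search with practical memory requirements. *CVPR*, 2010.

[18] N. White, T. Zhang. Approximate nearest neighbor in ultra-high dimensional $\ell_\infty$. arXiv:2609.09427.

## Appendix: Proofs and Derivations

Write $x^*$ for the nonincreasing rearrangement of $|x|$, and let $S_s(x)=x_1^*+\dots+x_s^*$. A symmetric norm is monotone in the magnitudes of the coordinates and lies between $\ell^\infty$ and $\ell^1$. We use two standard facts.

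**Lemma 3 (Ky Fan dominance [5, Chapter IV]).** *If $S_s(x)\le S_s(y)$ for all $s$, then $\|x\|\le\|y\|$ for every symmetric norm.*

**Lemma 4.** *If $\bar Y$ is the average of $m$ i.i.d. variables in $[0,1]$ with mean $\mu$, then*
$$\mathbb E\exp\Big(\tfrac m2\big(\sqrt{\bar Y}-\sqrt\mu\big)^2\Big)\le3 .$$

*Proof.* Hoeffding [13] bounds the tail of $\bar Y$ beyond $y$, on either side of $\mu$, by $e^{-m\,\mathrm{KL}(y\|\mu)}$. The binary relative entropy satisfies $\mathrm{KL}(y\|\mu)\ge(\sqrt y-\sqrt\mu)^2$. Hence $\mathbb P[m(\sqrt{\bar Y}-\sqrt\mu)^2\ge x]\le2e^{-x}$, and integration gives the claim. □

### Proof of Lemma 2

In the Euclidean case, store $\|u\|$ to within $\gamma/2$, together with $O(\gamma^{-2}\log(2/\delta))$ signs of Gaussian projections as in [17]. Each sign differs from that of $v$ with probability equal to the angle between $u$ and $v$ divided by $\pi$. So, with probability $1-\delta$, the decoder learns this angle to within $\gamma/2$. In the plane of $u$ and $v$, the two errors displace $u$ by at most $\gamma$. If $u$ or $v$ is zero, the angle is not needed.

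For the general case, let $K=2^b\ge4$. We construct a code of length $O(K\log^3K\cdot\log(2d/\delta))$ whose error is, with probability $1-\delta$,
$$O_p\big(MK^{-1/p}\log K\big)\,(1+\|v\|).\tag{1}$$
Taking $K$ to be a large enough multiple of $(M/\gamma)^p\log^p(2M/\gamma)$ then proves the lemma.

**Step 1: blocks and weights.** Pad with zeros so that $d=2^L-1$. Rank the coordinates by decreasing $|u_j|$, and separately by decreasing $|v_j|$, breaking ties by index. Put $a_t=2^t-1$. Define:

- $G_t$, for $1\le t\le L$, as the coordinates of $u$-rank $2^{t-1},\dots,2^t-1$, and $t(j)$ as the index of the block containing $j$;
- $A_t=G_1\cup\dots\cup G_t$, which has $a_t$ elements;
- $B_t$, for all $t\ge1$, as the first $\min(a_t,d)$ coordinates in the $v$-ranking.

Let $\tau_t$ be the least power of two that is at least $\max(1/d,\max_{j\in G_t}|u_j|)$, and put $\tau_{L+1}=0$. Let $w_j=\tau_{t(j)}$. At $u$-rank $i$, the entry of $w$ is at most $2u^*_{\lceil i/2\rceil}+2/d$. Hence $\|w\|\le6$.

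Round each $u_j$ toward zero to a multiple of $w_j/K$. This moves $u$ by at most $6/K$. From now on $u$ denotes the rounded vector, while the ranks and blocks stay as defined above.

Let $fw$ denote the coordinatewise product. For vectors $f^a$ and convex weights $\theta_a$, concavity gives
$$\sum_a\theta_a\|f^aw\|^p\le(6M)^p\max_j\sum_a\theta_a|f^a_j|^p .$$
So the convex hull of the vectors $\big((6M)^p|f_j|^p-\|fw\|^p\big)_{j\le d}$, over all $f\in\mathbb R^d$, misses the open negative orthant. A separating hyperplane gives a probability vector $\nu$ with
$$\|fw\|^p\le(6M)^p\sum_j\nu_j|f_j|^p\quad\text{for all }f.$$

Permutations within blocks fix $w$. Averaging over them, we may take $\nu$ constant on each block. Put $\omega_t=(\lfloor L\nu(G_t)\rfloor+1)/L$. Then $\sum_t\omega_t\le2$, and
$$\|fw\|^p\le(6M)^p\sum_t\frac{\omega_t}{|G_t|}\sum_{j\in G_t}|f_j|^p .\tag{2}$$

The code begins with all the $\tau_t$ and $\omega_t$. The exponents of $\tau_1,\dots,\tau_L$ form a monotone sequence in $[-L,0]$, and the integers $L\omega_t$ sum to at most $2L$. This header therefore takes $O(L)$ bits.

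**Step 2: separating coordinates of very different ranks.** Let $W=\{j\le d:j\notin B_{t(j)+b}\}$. The $v$-rank of each $j\in W$ exceeds $K$ times its $u$-rank. Among the first $s$ elements of $W$ in the $v$-ranking, one has $u$-rank at least $s$. Therefore $(v1_W)^*_s\le v^*_{Ks}$.

The $K$ sequences $(v^*_{Ks-i})_{s\ge1}$, for $0\le i<K$, are disjoint pieces of $v^*$, and each dominates $(v1_W)^*$. Concavity gives $\|v1_W\|\le MK^{-1/p}\|v\|$.

Define $\varphi(j)=d+j$ for $j\in W$, and $\varphi(j)=j$ otherwise. Let $u'\in\mathbb R^{2d}$ have $u'_{\varphi(j)}=u_j$ and zeros elsewhere. Extend $v$ by zeros, and put $A'_t=\varphi(A_t)$ and $A'_0=\emptyset$.

The vector $u'-v1_{W^c}$ is a rearrangement of $u-v1_{W^c}$. Hence
$$\big|\,\|u'-v\|-\|u-v\|\,\big|\le2MK^{-1/p}\|v\|.\tag{3}$$
It remains to estimate the norm of $y=|u'-v|$. The encoder will not need to know $W$.

**Step 3: a telescoping sum.** For $0\le t\le L$, define $y^t\in\mathbb R^{2d}$ by
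$$y^t_j=\begin{cases}|u'_j-v_j|,&j\in A'_t,\\ (|v_j|-\tau_{t+1})_+,&j\notin A'_t.\end{cases}$$
The decoder knows $y^0$, and $y^L=y$. Since $|u'_j|\le\tau_t$ on $A'_t\setminus A'_{t-1}$ and $\tau_{t+1}\le\tau_t$, we have $0\le y^t_j-y^{t-1}_j\le2\tau_t$.

For $\lambda\ge0$ and $1\le t\le L$, put
$$g_{t,\lambda}(j)=\frac{(y^t_j-\lambda)_+-(y^{t-1}_j-\lambda)_+}{2\tau_t},$$
$$g^0_{t,\lambda}(j)=\frac{(|v_j|-\tau_{t+1}-\lambda)_+-(|v_j|-\tau_t-\lambda)_+}{2\tau_t}.$$
Both take values in $[0,1]$. Both are continuous and nonincreasing in $\lambda$, and vanish for large $\lambda$. They agree outside $A'_t$. The decoder knows $g^0$, which is nondecreasing in $|v_j|$.

Suppressing subscripts, we can write
$$\Sigma_t(\lambda):=\sum_jg(j)=\sum_{j\notin B_t}g^0(j)+a_t(\mu_1+\mu_2-\mu_3),\tag{4}$$
where
$$a_t\mu_1=\sum_{j\in A'_t}g(j),\qquad a_t\mu_2=\sum_{j\in B_t\setminus A'_t}g^0(j),\qquad a_t\mu_3=\sum_{j\in A'_t\setminus B_t}g^0(j).$$
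The last two sums have equally many terms, and $B_t$ holds the largest entries of $|v|$. Thus $\mu_3\le\mu_2$. Since $a_t\mu_1$ and $a_t\mu_2$ are subsums of $\Sigma_t$,
$$a_t\mu_i\le\min(a_t,\Sigma_t(\lambda)),\qquad i=1,2,3.\tag{5}$$
This bound keeps the sampling error small even when $u$ and $v$ nearly cancel.

**Step 4: the samples.** Put $m=K(L\ln(12K)+\ln(1/\delta))$. For each $t$, the code contains $m_t=\lceil m\omega_t\rceil$ trials. All trials are independent.

In one trial, the shared randomness provides independent uniform coordinates $j_1,j_2,\ldots\in\{1,\dots,d\}$. It also provides an independent uniform tag in $\{1,\dots,K^4\}$ for each position. Only the first $\lceil(d/a_t)\ln K\rceil$ positions are examined.

The encoder goes through the examined positions whose coordinate $j$ lies in $A_t$, in order. For each one it records:

- the tag of the position;
- the difference $t-t(j)$;
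- the integer $Ku_j/w_j$.

It aborts the trial if there are more than $12b$ records, or if some $t-t(j)$ exceeds $2b$. A trial thus takes $O(b^2)$ bits. There are at most $2m+L$ trials, which gives the claimed length.

The decoder compares the recorded tags with the tags of the examined positions whose coordinates lie in $B_{t+b}$.

Call a trial *bad* if any of the following events occurs. The expected number of records is at most $\ln K+1\le2b$, which gives the probability bounds shown.

- There are more than $12b$ records. By the Chernoff bound, this has probability at most $2^{-12b}$.
- Some record has $t-t(j)>2b$. This has probability at most $2b/K^2$.
- No examined position lands in $A_t$, or none lands in $B_t$. This has probability at most $2/K$.
- Two distinct examined positions, one landing in $A_t$ and the other in $B_{t+b}$, share a tag. Since $|B_{t+b}|\le2Ka_t$, this has probability at most $(2b)^2\cdot2K/K^4$.

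So a trial is bad with probability $O(1/K)$.

Let $J$ and $J'$ be the first coordinates of the infinite sequence that lie in $A_t$ and in $B_t$, respectively. Each is uniform on its set. The three variables
$$g(\varphi(J)),\qquad g^0(J')\,1[J'\notin A'_t],\qquad g^0(\varphi(J))\,1[\varphi(J)\notin B_t]\tag{6}$$
have means $\mu_1,\mu_2,\mu_3$.

In a trial that is not bad, the decoder can evaluate (6) for every $\lambda$. The first record gives $t(J)$ and $u_J$. If its tag has a match, the decoder learns $J$ and can test whether $J\in W$. If it has no match, then $J\notin B_{t+b}$. In that case $J\in W$, so $v_{\varphi(J)}=0$ and $\varphi(J)\notin B_t$.

The decoder knows $J'$ directly. The tags reveal whether $J'\in A_t$ and, if so, the value of $t(J')$. This determines whether $J'\in A'_t$.

The decoder follows this procedure in every trial, using 0 whenever it cannot proceed. All its values lie in $[0,1]$. Let $\hat\mu_i$ be their averages over the $m_t$ trials, and define
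$$\xi_t=\max_{i}\,\sup_{\lambda\ge0}\big|\sqrt{\hat\mu_i}-\sqrt{\mu_i}\big|\le1 .$$

**Step 5: concentration.** Fix $t$. For each $i$, choose at most $K+1$ values of $\lambda$, starting at 0 and ending where $\mu_i$ vanishes, so that consecutive values of $\mu_i$ differ by at most $1/K$.

Consider the empirical averages of the true variables (6) at these grid points, and also the fraction of bad trials. Let $Y_t$ be the largest deviation $|\sqrt{\text{average}}-\sqrt{\text{mean}}|$ among these at most $3K+4$ quantities.

By monotonicity in $\lambda$, the deviation for the true variables is at most $Y_t+K^{-1/2}$ at every $\lambda$. Bad trials change an average by at most their fraction, so they change its square root by at most $Y_t+O(K^{-1/2})$. Hence
$$\xi_t\le2Y_t+O(K^{-1/2}).$$

By Lemma 4, $\mathbb E\,e^{m_tY_t^2/2}\le3(3K+4)\le12K$. The $Y_t$ are independent. By Markov's inequality, with probability at least $1-\delta$,
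$$\sum_tm_tY_t^2\le2L\ln(12K)+2\ln(1/\delta)=2m/K .$$
Since $m_t\ge m\omega_t$ and $\sum_t\omega_t\le2$, this implies
$$\sum_t\omega_t\xi_t^2=O(1/K).\tag{7}$$
We assume (7) from now on. Only this weighted average of the errors will be needed, which is why $\log d$ and $\log(1/\delta)$ add in the code length.

**Step 6: estimating the partial sums.** Write $[x]_s=\min(s,\max(0,x))$. For $1\le s\le2d$, we claim that
$$S_s(y)=\inf_{\lambda\ge0}\Big\{s\lambda+\sum_j(y^0_j-\lambda)_++\sum_t2\tau_t[\Sigma_t(\lambda)]_s\Big\}.\tag{8}$$

Without clipping, the expression telescopes to $s\lambda+\sum_j(y_j-\lambda)_+$, which equals $S_s(y)$ at $\lambda=y_s^*$. Clipping can only lower it. Conversely, let $I$ index the $s$ largest entries of $y$. Then $[\Sigma_t]_s\ge\sum_{j\in I}g(j)$, so the expression is at least $s\lambda+\sum_{j\in I}(y_j-\lambda)_+\ge S_s(y)$. This proves (8).

The decoder forms $\hat\Sigma_t$ by substituting $\hat\mu_i$ in (4). It then forms $\hat S_s$ by substituting $\hat\Sigma_t$ in (8).

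Drop the index $t$ for the moment. From $|\hat\mu_i-\mu_i|\le2\xi\sqrt{\mu_i}+\xi^2$ and (5),
$$|\hat\Sigma-\Sigma|\le6\xi\sqrt{a\min(a,\Sigma)}+3\xi^2a.\tag{9}$$
We deduce that
$$\big|[\hat\Sigma]_s-[\Sigma]_s\big|\le9\min\big(s,\ \xi\sqrt{a\min(a,s)}\big).\tag{10}$$

*Case 1: $s\ge a$.* The right side of (9) is at most $9\xi a$, which is the required bound.

*Case 2: $s<a$ and $s\le9\xi^2a$.* The left side of (10) is at most $s$, and $s\le3\xi\sqrt{as}$.

*Case 3: $9\xi^2a<s<a$.* Here $3\xi^2a\le\xi\sqrt{as}\le s$. If $\Sigma\le s$, then (9) bounds the error by $7\xi\sqrt{as}$. If $\Sigma>s$, then $[\Sigma]_s=s$ and
$$\hat\Sigma\ge\Sigma-6\xi\sqrt{a\Sigma}-3\xi^2a.$$
The right side is increasing for $\Sigma\ge9\xi^2a$, so $\hat\Sigma\ge s-7\xi\sqrt{as}$. This proves (10).

Define nonincreasing vectors $e^t$ by
$$e^t_i=\tau_t\min\big(1,\xi_t\sqrt{a_t/i}\big)\ \text{ for } i\le a_t,\qquad e^t_i=0\ \text{ for } i>a_t,$$
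and let $e=\sum_te^t$. With $s'=\min(s,a_t)$, we have $S_s(e^t)\ge s'e^t_{s'}$, and the latter equals $\tau_t$ times the minimum in (10). Therefore
$$|\hat S_s-S_s(y)|\le18\,S_s(e)\qquad\text{for all } s\le2d.$$

The decoder outputs
$$\hat N=\inf\{\|x\|:x\in\mathbb R^{2d},\ S_s(x)\ge\hat S_s\text{ for all }s\le2d\}.$$
The vector $y^*+18e$ is feasible. For any feasible $x$, Lemma 3 gives $\|y\|\le\|x^*+18e\|$. Hence
$$\big|\hat N-\|y\|\big|\le18\|e\|.\tag{11}$$

**Step 7: the norm of the error.** Let $I_r=\{2^{r-1},\dots,2^r-1\}$, and write
$$e=\sum_{i=0}^{L-1}e^{(i)},\qquad e^{(i)}=\sum_{t>i}e^t\,1_{I_{t-i}}.$$
For fixed $i$, the intervals $I_{t-i}$ are disjoint and $|I_{t-i}|=2^{-i}|G_t|$. So $e^{(i)}$ is a rearrangement of a vector $fw$, where $f$ is supported on at most a $2^{-i}$ fraction of each $G_t$. Because $p\ge2$, on $G_t$ we have
$$|f_j|^p\le|f_j|^2\le\min(1,2^{i+1}\xi_t^2).$$
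By (2) and (7),
$$\|e^{(i)}\|\le6M\Big(\sum_t\omega_t\min(2^{-i},2\xi_t^2)\Big)^{1/p}=O\big(M\min(2^{-i},1/K)^{1/p}\big).$$
Summing over $i$ gives $\|e\|=O_p(MK^{-1/p}\log K)$. Together with (3), (11) and the rounding error $6/K$, this proves (1). □

### Proof of Theorem 1

Each of the $h\le1/l$ levels stores a landmark index, one of $O(\log(4/\Delta))$ possible scales, and a residual code. The encoded vectors lie in the unit ball by Lemma 1, so Lemma 2 gives the bounds on $k$. The bound on vector accesses follows from Lemma 1 and step 4 of Algorithm 2, since $t$ strictly decreases.

Put $D_i=\|q-x_i\|$ and $r=\min_iD_i=R_0(q)$. The at most $nh$ pairs that can be presented to the residual decoder depend only on $X$ and $q$. By a union bound, with probability at least $1-\delta$ every estimate satisfies $|F_i-D_i|\le E_i$. Assume this event.

An exact nearest neighbor $i^*$ is never discarded, because $F_{i^*}-E_{i^*}\le r\le F_j+E_j$ for all $j\in C$. So the answer is exact if the algorithm reaches level 0.

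Suppose instead that it stops at a level $t\ge1$, and write $R=R_t(q)\ge r$. By Lemma 1 and the Lipschitz property of $R_t$,
$$E_i\le\gamma\big(D_i+6R_t(x_i)\big)\le\gamma(7D_i+6R).$$
A survivor $i$ satisfies $D_i-2E_i\le r+2E_{i^*}$, and so $(1-14\gamma)D_i\le r+38\gamma R$. As $\gamma\le1/100$, this gives $D_i\le2R$, and then
$$D:=\max_{i\in C}D_i\le r+66\gamma R.\tag{12}$$

Since the algorithm stopped, the survivors have more than $T$ landmarks at each level $t'<t$. The sets $O_{t'}$ of these landmarks are disjoint, so together they index more than $T^{t'+1}$ points. By Lemma 1, each of these points is within $D_i+3R_{t'}(x_i)\le4D+3R_{t'}(q)$ of $q$, for some survivor $i$. Hence
$$R_{t'+1}(q)\le3R_{t'}(q)+4D .$$
Starting from $R_0(q)\le D$, induction gives $R\le3^{h+1}D$. By (12) and the choice of $\gamma$, we obtain $D\le r+\epsilon D/2$. Thus $D\le(1+\epsilon)r$, and every survivor is a valid answer. □

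### Proof of Theorem 2

We use two classical results.

**(a)** [16, Theorem 1.f.7] Let $1<r<\infty$. Suppose that $(\sum_a\|v_a\|^r)^{1/r}\le C\|\sum_av_a\|$ for all disjointly supported vectors in a Banach lattice. Then the lattice is $p$-concave for every $p>r$.

**(b)** A $p$-concave lattice with $p\ge2$ has cotype $p$ [16, Section 1.f]. A $d$-dimensional space of cotype $p$ contains a subspace of dimension $\Omega(d^{2/p})$ that is Euclidean up to distortion $1+\epsilon$ [11]. The implied constant depends on $\epsilon$, $p$ and the cotype constant.

**Lemma 5.** *If $2<p_\star\le\infty$, then for every $m$ there are disjointly supported unit vectors $v_1,\dots,v_m$ with $\|\sum_av_a\|\le2m^{1/p_\star}$.*

*Proof.* Let $\phi(m)$ be the infimum of the norm of a sum of $m$ disjoint vectors, each of norm at least 1. This function is nondecreasing. Grouping the vectors shows that $\phi(mm')\ge\phi(m)\phi(m')$.

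Suppose $\phi(m_0)>m_0^{1/p_\star}$ for some $m_0$, which must be at least 2. Then $\phi(m_0)\ge m_0^{1/r}$ for some $r\in(2,p_\star)$. It follows that $\phi(m)\ge(m/m_0)^{1/r}$ for all $m$.

In any disjoint family, the $m$-th largest norm is then at most $(m_0/m)^{1/r}$ times the norm of the sum. So the hypothesis of (a) holds with every exponent above $r$. The norm is therefore $p$-concave for some $p\in(2,p_\star)$, a contradiction.

Thus $\phi(m)\le m^{1/p_\star}$. Take a nearly optimal family and scale its members down to norm 1. □

**The hard instances.** Let $v_1,\dots,v_m$ be disjoint unit vectors in $\mathbb R^{d_0}$, and put $V=\|\sum_av_a\|\ge1$. Define
$$\psi_a(t)=\Big\|tv_a+\sum_{a'\ne a}v_{a'}\Big\|.$$
We have $\psi_a(1)=V$ and $\psi_a(t)\ge t$. So $\psi_a$ more than doubles within $\lceil2V\rceil\le3V$ unit steps from $t=1$. Hence some integer $t_a\ge1$ satisfies
$$\psi_a(t_a+1)/\psi_a(t_a)\ge2^{1/(3V)}>1+\frac1{5V}.\tag{13}$$

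Divide $\mathbb R^{nd_0}$ into $n$ blocks of $d_0$ coordinates, and let $v_a^{[s]}$ be the copy of $v_a$ in block $s$. For independent uniform permutations $\pi_1,\dots,\pi_m$ of $\{1,\dots,n\}$, set
$$x_i=\sum_av_a^{[\pi_a(i)]},\qquad q_{a,s}=(t_a+1)\,v_a^{[s]}.$$
The point with index $\pi_a^{-1}(s)$ is at distance $\psi_a(t_a)$ from $q_{a,s}$. Every other point is at distance at least $\psi_a(t_a+1)$. After everything is divided by $V$, the data are disjoint unit vectors, so their pairwise distances are at least 1.

We choose the vectors $v_a$ according to $p_\star$.

- If $2<p_\star<\infty$, apply Lemma 5 with $m=\lfloor(20\epsilon)^{-p_\star}\rfloor$. Then $V\le1/(10\epsilon)$, and the ratio in (13) exceeds $1+\epsilon$.
- If $p_\star=\infty$, apply Lemma 5 with any fixed $m$. Then $V\le2$, and the ratio again exceeds $1+\epsilon$.
- If $p_\star=2$, carry out the construction in Euclidean space with $m=\lfloor(20\epsilon)^{-2}\rfloor$ coordinate vectors. The ratio exceeds $1+4\epsilon\ge(1+\epsilon)^2$. The given norm is 3-concave. So, by (b), for large $n$ this $mn$-dimensional Euclidean space embeds in $\mathbb R^{n^2}$ by a linear contraction of distortion $1+\epsilon$.

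In every case the instance fits in dimension $n^2$ for large $n$ and has pairwise distances at least $1/2$. Moreover, $\pi_a^{-1}(s)$ is the only valid answer to $q_{a,s}$.

**Counting information.** All entropies below are conditioned on the random choices of the scheme. Let $Z$ consist of the index, together with the identities and values of the first batch of vectors. A data vector is determined by $m$ block numbers, so
$$H(Z)\le nk+o(mn\log n).$$

From $Z$ and $q_{a,s}$ one can compute the shortlist and append the closest vector of the first batch. The resulting $O(n^l)$ indices include $\pi_a^{-1}(s)$ with probability at least $1-\delta$. Conditioning on whether they do,
$$H\big(\pi_a^{-1}(s)\mid Z\big)\le\big((1-\delta)l+\delta\big)\log n+O(1).$$
Summing over the $mn$ queries gives
$$m\log n!\le nk+\big((1-\delta)l+\delta+o(1)\big)\,mn\log n .$$
Therefore $k\ge\big((1-\delta)(1-l)-o(1)\big)\,m\log n$. This is the stated bound when $p_\star<\infty$. When $p_\star=\infty$, it holds for every fixed $m$, so $k/\log n\to\infty$. □
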